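# Approximate geometric k-clustering faster than grid search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k$ and $d$ be fixed. We give deterministic algorithms that partition $n$ points in $\mathbf R^d$ into $k$ clusters whose sum-of-squares ($k$-means) cost is within a factor $1+\varepsilon$ of the minimum. Up to factors polylogarithmic in $1/\varepsilon$, the running time is $n+\varepsilon^{-(k-1)d/2}$; for two clusters this is $n+\varepsilon^{-d/2}$. For large $k$, fast matrix multiplication lowers the exponent to $\frac{11}{24}kd+O(d)$. The exponent of $1/\varepsilon$ is $2k^2d$ in Matoušek's algorithm and $(2d+1)k$ in that of Har-Peled and Mazumdar. Both new exponents are also below $kd/2$, which is the cost of merely listing the $k$-tuples of centers on a grid of the required accuracy $\sqrt\varepsilon$.

## 1 Introduction

A *$k$-clustering* of an $n$-point set $X\subset\mathbf R^d$ is a partition of $X$ into nonempty sets $S_1,\dots,S_k$. Its cost is
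$$\sum_{i=1}^k\sum_{x\in S_i}\|x-c(S_i)\|^2,$$
where $c(S)$ is the centroid of $S$. It is *$(1+\varepsilon)$-approximately optimal* if this cost is at most $1+\varepsilon$ times the smallest possible one. Throughout, $0<\varepsilon\le\frac12$, the numbers $k,d\ge2$ are constants, and the $O(\cdot)$ notation may hide a dependence on them.

Matoušek [17] showed how to find such a clustering in time $O(n(\log n)^k\varepsilon^{-2k^2d})$. The dependence on $n$ was later made linear [13], so the quantity left to improve is the exponent of $1/\varepsilon$. For two clusters we prove the following.

**Theorem 1.1** *A $(1+\varepsilon)$-approximately optimal 2-clustering of $n$ points in $\mathbf R^d$ can be computed deterministically in time*
$$O\Big(\big(n+\varepsilon^{-d/2}\big)\log^{O(1)}\tfrac1\varepsilon\Big).$$

For more clusters we have two bounds. Let $\omega$ denote the exponent of matrix multiplication in characteristic zero.

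**Theorem 1.2** *Let $k\ge3$ be fixed. A $(1+\varepsilon)$-approximately optimal $k$-clustering of $n$ points in $\mathbf R^d$ can be computed deterministically*

*(i) in time $O\big(n+\varepsilon^{-(k-1)d/2}\log^{O(1)}\frac1\varepsilon\big)$;*

*(ii) for $k\ge18$ and any fixed $\gamma>0$, in time $O(n+\varepsilon^{-\beta-\gamma})$, where*
$$\beta=\frac{kd}2-\frac{3-\omega}{6}\Big\lfloor\frac k3\Big\rfloor d+1.$$

The recent bound $\omega\le\frac94$ [19] gives $\beta\le\frac{11}{24}kd+\frac d{12}+1$. The earlier bound $\omega<2.372$ [2] already gives $\beta<0.466\,kd+\frac d{12}+1$.

**Geometric facts about k-clustering.** For a $k$-tuple $c=(c_1,\dots,c_k)$ of *centers* in $\mathbf R^d$, put
$$F(c)=\sum_{x\in X}\min_i\|x-c_i\|^2,\qquad \mathrm{OPT}=\min_cF(c).$$
The *Voronoi partition* of $c$ sends each point to its nearest center, with ties going to the smallest index. Its cost is at most $F(c)$, and empty parts can be filled by splitting other parts without raising the cost. Hence $\mathrm{OPT}$ is the minimum cost of a $k$-clustering. After a rescaling of $\varepsilon$, our task is to find $c$ with $F(c)\le(1+O(\varepsilon))\mathrm{OPT}$.

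We allow $X$ to be a multiset. We assume $\mathrm{OPT}>0$, since otherwise there are at most $k$ distinct points. For the analysis we fix a minimizer $c^*$ of $F$, its Voronoi partition $(S_1,\dots,S_k)$, and the sizes $n_i=|S_i|$. By optimality, $S_i$ is nonempty and $c_i^*=c(S_i)$. Therefore every $c$ satisfies
$$F(c)\le\sum_{i}\sum_{x\in S_i}\|x-c_i\|^2=\mathrm{OPT}+\sum_i n_i\|c_i-c_i^*\|^2. \tag{1}$$

**Previous work.** Inaba, Katoh, and Imai [14] solve the problem exactly in time $O(n^{kd+1})$. Bai, Fomin, and Xu [5] give evidence, by a reduction from the clique problem, that exact algorithms need an exponent of order $kd$ when $d\ge3$.

Besides the bound quoted above, Matoušek's paper [17] contains an $O(n\log n\cdot\varepsilon^{-(d-1)})$ algorithm for $k=2$, due to Varadarajan. Har-Peled and Mazumdar [13] used coresets to obtain a randomized algorithm with expected time $O(n+\varepsilon^{-(2d+1)k}\log^{k+1}n\log^k\frac1\varepsilon)$. Effros and Schulman [10] and Har-Peled and Kushal [12] constructed sets of candidate centers whose size does not depend on $n$. The resulting algorithms try all $k$-tuples of candidates.

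By (1), a center has to be located only with relative accuracy about $\sqrt\varepsilon$. Kel'manov and Khandeev [15] use a grid of this kind for a variant of 2-clustering. Together with the methods of [13], this observation leaves about $\varepsilon^{-d/2}$ candidates per center, and so about $\varepsilon^{-kd/2}$ tuples to evaluate. We do not regard this grid search as new, and we take it as the benchmark. Our exponents are smaller than its exponent even if a tuple could be evaluated in unit time.

Other schemes allow $k$ [7, 8] or $d$ [11] to grow, but they take time exponential in a power of $1/\varepsilon$. In the plane, the separator algorithm of Cohen-Addad et al. [9], run on a coreset and a candidate set, has exponent $O(\sqrt k)$. Thus for $d=2$ our results are of interest only for small $k$.

**Methods and remarks.** Theorems 1.1 and 1.2(i) rest on a rigidity property. In a nearly optimal tuple, the center of the largest cluster is essentially determined by the other centers (Lemma 4.4). A coarse-to-fine search therefore has to explore only $(k-1)d$ of the $kd$ dimensions. To make the evaluations cheap, we merge more and more input points as the centers become better localized. A similar exchange of resolutions underlies fast Radon transforms [6].

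For Theorem 1.2(ii) we split the centers into three groups and use matrix multiplication, as Nešetřil and Poljak [18] did for cliques and Williams [20] did for constraints on pairs of variables. That method needs an objective in which each term involves only two groups, whereas each term of $F$ involves all centers. We show that the search space can be cut into about $\varepsilon^{-kd/3}$ product sets, on each of which $F$ has the required form up to an error $O(\varepsilon)\mathrm{OPT}$.

The results are asymptotic, and the powers of the logarithms grow with $k$ and $d$. We prove no lower bounds. In particular, we leave open whether $d/2$ is the best exponent for $k=2$.

## 2 Preliminaries

We work on the Real RAM with square roots. The floor function is applied only to numbers bounded by a polynomial in $n/\varepsilon$. The notation $\tilde O(\cdot)$ hides factors polynomial in $\log(n/\varepsilon)$. We assume that $1/\varepsilon$ is an integer. All cubes are closed and axis-parallel. The two tools below are needed only in Section 6.

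**Cuttings for balls.** Let $\Omega$ be a finite family of open balls in $\mathbf R^d$ with nonnegative weights, and let $w(\Omega)$ be its total weight. A ball *crosses* a set if it contains some but not all of its points. We use the following form of the cutting theorem for balls; see Agarwal and Matoušek [1].

**Theorem 2.1** *There is a $K=K(d)$ such that the following holds for every constant $t\ge2$. Given $\Omega$ and an $m$-point set $C\subset\mathbf R^d$, one can partition $C$ into at most $Kt^d\log^{d+1}t$ parts, and compute for each part a list of balls of weight at most $w(\Omega)/t$ that includes all balls of $\Omega$ crossing the part. The algorithm is deterministic and takes time $O(|\Omega|+m)$.*

We recall the reason. Lifting $p$ to $(p,\|p\|^2)$ turns the balls into halfspaces in $\mathbf R^{d+1}$. Since $C$ is finite, a symbolic perturbation puts their bounding hyperplanes in general position without changing which points they contain. A $(1/t)$-net of $s=O(t\log t)$ hyperplanes with respect to open simplices can be found in linear time [16]. The cells of its arrangement that meet the paraboloid have total complexity $O(s^d\log s)$ by the zone theorem [4]. The simplices of their bottom-vertex triangulation define the parts, and the hyperplanes meeting the interior of a simplex form its list.

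**Corollary 2.2** *Fix $\gamma>0$. For any $\lambda\ge1$ one can partition $C$ into $O(\lambda^{d+\gamma})$ parts of size at most $\lceil m/\lambda^d\rceil$, with lists of weight at most $w(\Omega)/\lambda$, in time $O((|\Omega|+m)\lambda^{d+\gamma})$.*

**Proof.** Choose $t$ with $K\log^{d+1}t\le t^\gamma$. Apply Theorem 2.1 recursively to each part and its list, to depth $\lceil\log_t\lambda\rceil$. Then split the oversized parts, which creates at most $\lambda^d$ further parts. □

**Minimum-weight triangles.** The $(\min,+)$-product of two $N\times N$ matrices with entries in $\{0,\dots,T\}$ can be computed in time $O(N^{\omega+\gamma}T\log^{O(1)}(NT))$ for any fixed $\gamma>0$ [3]. Given three such matrices, we can thus find indices minimizing $M_1(j,l)+M_2(i,l)+M_3(i,j)$ within the same time. One product determines the best pair $(i,l)$, and a scan then finds $j$.

## 3 Reducing the number of distinct points

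The repeated halving and the exponential grid in this section follow Har-Peled and Mazumdar [13]. We include proofs because we need deterministic versions.

**Lemma 3.1** *In $O(n)$ time one can compute a set $A$ of $O(\log n)$ points, a map $a\colon X\to A$, and a number $\Delta=O(\log n)\mathrm{OPT}$, such that both $\mathrm{OPT}$ and $\Gamma=\sum_{x\in X}\|x-a(x)\|^2$ are at most $\Delta$.*

**Proof.** Let $Y$ consist of the points not yet mapped, and let $m=|Y|$. In each coordinate, select the values of ranks $\lceil jm/(4k)\rceil$, $j=1,\dots,4k$. Let $A_Y$ be the Cartesian product of these $d$ sets. A cube containing at least $m/(4k)$ points of $Y$ contains a point of $A_Y$, because each of its projections contains a selected value.

Put $R=2\sqrt{\mathrm{OPT}/m}$ and consider the cubes of side $2R$ centered at the $c_i^*$. At most $m/4$ points of $Y$ lie outside all of them. Those cubes that avoid $A_Y$ hold fewer than $m/4$ points altogether. So more than $m/2$ points of $Y$ are within distance $2\sqrt d\,R$ of $A_Y$.

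We map the $\lceil m/2\rceil$ points of $Y$ closest to $A_Y$ to their nearest points in $A_Y$, add $A_Y$ to $A$, and repeat. A round takes $O(m)$ time by linear-time selection, and it adds at most $16d\cdot\mathrm{OPT}$ to $\Gamma$. Hence $\Gamma=O(\log n)\mathrm{OPT}$.

Let $\Delta_0=\min_{c\in A^k}\sum_x\min_i\|a(x)-c_i\|^2$. Once the preimages under $a$ have been counted, this is computed in polylogarithmic time. Put $\Delta=2\Gamma+2\Delta_0$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives $\mathrm{OPT}\le\Delta$. Replacing each $c_i^*$ by its nearest point in $A$ at most doubles its distance to any point of $A$, and so $\Delta_0\le8(\Gamma+\mathrm{OPT})$. □

**Proposition 3.2** *In $O(n)$ time one can replace $X$ by an $n$-point multiset with $\tilde O(\min\{n,\varepsilon^{-d}\})$ distinct points, listed with their multiplicities, so that $\sqrt{F(c)}$ changes by $O(\varepsilon)\sqrt{\mathrm{OPT}}$ for every $c$.*

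**Proof.** If $n\le\varepsilon^{-d}$ we do nothing, and if $\Gamma=0$ we only count multiplicities. Otherwise, let $s(x)$ be the least number of the form $2^j\sqrt{\Gamma/n}$, $j=0,1,\dots$, that is at least $\|x-a(x)\|$. We have $j=O(\log n)$, and $j$ can be read from a table indexed by the integer $\lceil n\|x-a(x)\|^2/\Gamma\rceil\le n$.

Round $x$ to a point $x'$ of the grid with origin $a(x)$ and spacing $\varepsilon s(x)/\log n$. There are $\tilde O(\varepsilon^{-d})$ possible outcomes. Each is described by $O(1)$ integers of size polynomial in $n$, so radix sort groups them in $O(n)$ time. Since $\sum_xs(x)^2\le5\Gamma$, we get $\sum_x\|x-x'\|^2=O(\varepsilon^2)\mathrm{OPT}$. The triangle inequality in $\mathbf R^n$ finishes the proof. □

A $(1+O(\varepsilon))$-approximate tuple for the new multiset is also one for the old. From now on $X$ denotes the new multiset, and $F$, $\mathrm{OPT}$ and $c^*$ refer to it. We apply Lemma 3.1 once more to obtain $A$ and $\Delta$ for it.

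## 4 The structure of nearly optimal centers

We first show that optimal centers are far apart on the scale given by (1). Let $H_n=1+\frac12+\dots+\frac1n$.

**Lemma 4.1** *For $i\ne j$ we have $\min(n_i,n_j)\|c_i^*-c_j^*\|^2\ge\mathrm{OPT}/(2kdH_n)$.*

**Proof.** Merging $S_i$ and $S_j$ gives a $(k-1)$-clustering of some cost $\Phi$, where
$$\mathrm{OPT}\le\Phi\le\mathrm{OPT}+\min(n_i,n_j)\|c_i^*-c_j^*\|^2.$$
Write $\Phi$ as the sum of the squared coordinate deviations of the points from their centroids. For some cluster, coordinate and sign, the absolute values $t_1\ge t_2\ge\cdots$ of the deviations with that sign satisfy $\sum_st_s^2\ge\mathrm{OPT}/(2kd)$. Hence $s\,t_s^2\ge\mathrm{OPT}/(2kdH_n)$ for some $s$.

Place a $k$th center at distance $t_s$ from the centroid of this cluster, in the chosen direction. For each $l\le s$, the $l$th point saves $t_l^2-(t_l-t_s)^2\ge t_s^2$. Thus $\mathrm{OPT}\le\Phi-s\,t_s^2$, and the lemma follows. □

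**Frames.** Put $U=\Delta/(K_0\log^2n)$, with the constant $K_0$ so large that $121U\le\mathrm{OPT}/(2kdH_n)$. In particular, $U\le\mathrm{OPT}$.

A *frame* is a product $Q=Q_1\times\dots\times Q_k$ of cubes, with midpoints $o_i$ and diameters $r_i$, such that for all $i\ne j$,
$$\|o_i-o_j\|\ge10\,r_{ij},\qquad\text{where } r_{ij}=\max(r_i,r_j).$$
The frame is *good* if $c^*\in Q$ and $U/4\le n_ir_i^2\le U$ for all $i$.

**Lemma 4.2** *In $\tilde O(1)$ time one can list $\tilde O(1)$ frames, at least one of which is good.*

**Proof.** For each $i$, one of the numbers $r_i=2^{-j}\sqrt U$ with $0\le j\le\log_2n$ satisfies $U/4\le n_ir_i^2\le U$. Since $\sum_{x\in S_i}\|a(x)-c_i^*\|^2\le4\Delta$, some point of $A$ lies within distance $2\sqrt{\Delta/n_i}=O(r_i\log n)$ of $c_i^*$.

For each point of $A$ and each of the above values of $r_i$, cover the ball of this radius by $O(\log^dn)$ cubes of diameter $r_i$. List all $k$-tuples of these cubes that are frames. For the tuple with the correct diameters that contains $c^*$, Lemma 4.1 gives
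$$\|c_i^*-c_j^*\|^2\ge121U/\min(n_i,n_j)\ge121r_{ij}^2.$$
Hence this tuple is a frame, and it is good. □

Both of our algorithms process every listed frame and return the best tuple found. Their time bounds will hold for all frames, while accuracy is needed only for a good one.

**Types and margins.** Fix a frame $Q$. For $x\in X$ let
$$J(x)=\Big\{j:\ \|x-o_j\|-\tfrac12r_j\le\min_i\big(\|x-o_i\|+\tfrac12r_i\big)\Big\}.$$
For every $c\in Q$, the index of any center nearest to $x$ lies in $J(x)$.

Suppose that $|J(x)|\ge2$, and let $i,j\in J(x)$ be distinct. The distances $\|x-o_i\|$ and $\|x-o_j\|$ differ by at most $r_{ij}$, and their sum is at least $10r_{ij}$. So both are at least $\frac92r_{ij}$, and their ratio is at most $\frac{11}9$. Let $\rho(x)$ be the largest number of the form $2^l\sqrt U$, $l\in\mathbf Z$, not exceeding $\min_{i\in J(x)}\|x-o_i\|$. For $i\in J(x)$ we then have $\rho(x)\le\|x-o_i\|\le\frac{22}9\rho(x)$ and $r_i\le\frac29\|x-o_i\|$. Therefore
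$$r_i\le\rho(x)\quad\text{and}\quad\tfrac12\rho(x)\le\|x-c_i\|\le3\rho(x)\qquad\text{for } i\in J(x),\ c\in Q. \tag{2}$$

In a good frame, (2) with $c=c^*$ implies $\rho(x)\le2\sqrt\Delta$. We discard the frames in which this fails for some $x$. As $r_i\ge\sqrt U/n$, only $O(\log n)$ values of $\rho(x)$ remain.

The *type* of $x$ is the pair $(J(x),\rho(x))$ if $|J(x)|\ge2$, and it is $J(x)$ alone otherwise. There are $O(\log n)$ types. For distinct $i,j\in J(x)$ we define the *margin*
$$\mu_{ij}(x,c)=\frac{\|x-c_j\|^2-\|x-c_i\|^2}{r_{ij}\,\rho(x)}.$$
If $b,c\in Q$ and $\|b_h-c_h\|\le\frac12\delta r_h$ for all $h$, then (2) gives
$$|\mu_{ij}(x,b)-\mu_{ij}(x,c)|\le6\delta. \tag{3}$$

The next lemma says that few points lie close to the boundaries between optimal clusters.

**Lemma 4.3** *Let $Q$ be good, let $i\ne j$, and let $0<\delta\le1/(8d)$. Let $Z_{ij}(\delta)$ consist of the points $x\in S_i$ with $j\in J(x)$ and $\mu_{ij}(x,c^*)\le\delta$. Then*
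$$\sum_{x\in Z_{ij}(\delta)}r_{ij}\,\rho(x)\le32d^2\delta U.$$

**Proof.** Choose $h\in\{i,j\}$ with $r_h=r_{ij}$, and put $s=4\sqrt d\,\delta r_h$. For each of the $2d$ axis-parallel vectors $v$ of length $s$, let $c^v$ arise from $c^*$ by adding $v$ to the $h$th center. This changes the squared distance from $x$ to that center by $s^2-2\langle x-c_h^*,v\rangle$.

Let $x\in Z_{ij}(\delta)$ and $\rho=\rho(x)$. By (2), some coordinate of $x-c_h^*$ has absolute value at least $\rho/(2\sqrt d)$, and $s\le\rho/(2\sqrt d)$. So we can choose $v=v(x)$ that decreases the squared distance (if $h=j$), or increases it (if $h=i$), by at least
$$s\rho/\sqrt d-s^2\ge s\rho/(2\sqrt d)=2\delta r_{ij}\rho.$$
For this $v$ we have $\|x-c_j^v\|^2\le\|x-c_i^v\|^2-\delta r_{ij}\rho$.

Now fix $v$. Start from the partition $(S_1,\dots,S_k)$ and move all points with $v(x)=v$ to the $j$th cluster. By the equality in (1),
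$$\mathrm{OPT}\le F(c^v)\le\mathrm{OPT}+n_hs^2-\delta\sum_{x:\,v(x)=v}r_{ij}\rho(x).$$
Since $n_hs^2\le16d\delta^2U$, the last sum is at most $16d\delta U$. It remains to add up over $v$. □

**Rigidity.** If one center moves, its neighbors gain and lose points. In a nearly optimal tuple, however, the neighbors have to stay close to the centroids of their clusters. An inversion about each neighbor shows that its gains and losses cannot cancel.

**Lemma 4.4** *Let $c$ and $c'$ differ only in their $h$th centers $p$ and $p'$, and let $0<\|p'-c_j\|\le2\|p-c_j\|$ for all $j\ne h$. Suppose that $F(c),F(c')\le\mathrm{OPT}+\tau$, and that the $h$th part of the Voronoi partition of $c$ has at least $n/k$ points. Then*
$$\|p-p'\|\le9k^2\sqrt{\tau/n}.$$

**Proof.** Let $(V_j)$ and $(V_j')$ be the Voronoi partitions of $c$ and $c'$. Put $t=\|p-p'\|$ and
$$g_j=\sum_{x\in V_j}(x-c_j),\qquad g_j'=\sum_{x\in V_j'}(x-c_j').$$
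If $V_j\neq\emptyset$, then moving $c_j$ to the centroid of $V_j$ lowers the cost of $V_j$ by $\|g_j\|^2/|V_j|$, and this saving cannot exceed $\tau$. Hence $\|g_j\|\le\sqrt{n\tau}$, and likewise $\|g_j'\|\le\sqrt{n\tau}$.

We compute the cost of the old partition with the new centers in two ways. A point can change its part only by entering or leaving the $h$th one, so
$$F(c)+|V_h|t^2-2\langle g_h,p'-p\rangle=\sum_j\sum_{x\in V_j}\|x-c_j'\|^2=F(c')+\sum_{j\ne h}E_j, \tag{4}$$
where
$$E_j=\sum_{x\in V_j\setminus V_j'}\big(\|x-c_j\|^2-\|x-p'\|^2\big)-\sum_{x\in V_j'\setminus V_j}\big(\|x-c_j\|^2-\|x-p'\|^2\big).$$

Fix $j\ne h$ and put
$$u=p-c_j,\qquad u'=p'-c_j,\qquad z=\frac{u'}{\|u'\|^2}-\frac{u}{\|u\|^2}.$$
Then $\|z\|=t/(\|u\|\,\|u'\|)$. Expanding the squares, we find that for every $x$,
$$\frac{\|x-c_j\|^2-\|x-p'\|^2}{\|u'\|^2}=2\langle x-c_j,z\rangle+\frac{\|x-c_j\|^2-\|x-p\|^2}{\|u\|^2}.$$
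The last fraction is nonpositive on $V_j\setminus V_j'$, and it is nonnegative on $V_j'\setminus V_j\subseteq V_h$. Dropping it can therefore only increase $E_j$:
$$E_j\le2\|u'\|^2\langle g_j-g_j',z\rangle\le4\sqrt{n\tau}\;t\,\frac{\|u'\|}{\|u\|}\le8\sqrt{n\tau}\;t.$$
Substituting into (4) gives $\frac nk t^2\le\tau+8k\sqrt{n\tau}\,t$, which implies the claim. □

Let $\delta\le1$ be a power of 2. Divide each $Q_i$ into $\delta^{-d}$ congruent subcubes. A *$\delta$-box* is a product of $k$ such subcubes, one from each $Q_i$. Its midpoint is a $k$-tuple of centers.

**Corollary 4.5** *Let $Q$ be good and let $K_1$ be a constant. Only $O(\delta^{-(k-1)d})$ of the $\delta$-boxes have a midpoint $b$ with $F(b)\le\mathrm{OPT}+K_1\delta^2U$.*

**Proof.** Classify these midpoints by the index $h$ of a largest part of their Voronoi partition and by the centers $b_j$, $j\ne h$. There are at most $k\delta^{-(k-1)d}$ classes. All distances between $Q_h$ and $Q_j$ agree up to a factor $\frac{11}9$, so Lemma 4.4 applies to any two members $b,b'$ of a class. It gives
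$$\|b_h-b_h'\|=O\big(\delta\sqrt{U/n}\big)=O(\delta r_h).$$
The midpoints of the subcubes of $Q_h$ form a grid of spacing $\delta r_h/\sqrt d$. Thus every class has $O(1)$ members. □

## 5 Approximate clustering with few clusters

Here we prove Theorems 1.1 and 1.2(i). Let $\delta_0$ be the largest power of 2 not exceeding $\sqrt\varepsilon/(8d)$. The search has $L=1+\log_2(1/\delta_0)$ levels, namely $\delta=1,\frac12,\dots,\delta_0$. Let $\eta$ be the largest power of 2 not exceeding $\delta_0/(4dL)$. Then $1/\eta=\tilde O(\varepsilon^{-1/2})$.

**Blocks.** Let $B$ be a $\delta$-box with midpoint $b$. The *signature* of a point $x$ for $B$ consists of its type and, if this type is $(J,\rho)$ with $|J|\ge2$, of the following data:

- the cell containing $x$ in the grid with spacing $\eta\rho/\delta$ and origin $o_{\min J}$;
- for all distinct $i,j\in J$, the number of integer multiples of $\eta$ in $[-7\delta,7\delta]$ that are at most $\mu_{ij}(x,b)$.

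By (2), the points of type $(J,\rho)$ lie in a ball of radius $3\rho$. On these points, $\mu_{ij}(\cdot,b)$ is an affine function. Their signatures are thus determined by their positions relative to $O(\delta/\eta)$ hyperplanes in $\mathbf R^d$. Consequently there are $\tilde O((\delta/\eta)^d)$ signatures for $B$.

Each box visited by the algorithm carries a partition of $X$ into *blocks*. The points of a block have the same type, and one of them is its *representative*. For a block $Y$ we store only the representative, $|Y|$, $\sum_{x\in Y}x$, and $\sum_{x\in Y}\|x\|^2$. As in [17], these data give $\sum_{x\in Y}\|x-p\|^2$ in constant time for any point $p$.

To *coarsen* a partition for $B$, we unite all blocks whose representatives have the same signature for $B$, and keep one of these representatives for the union. The *value* of $B$ is
$$\mathrm{val}(B)=\sum_{Y}\min_i\sum_{x\in Y}\|x-b_i\|^2,$$
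where $Y$ runs through the blocks of $B$. Note that always $\mathrm{val}(B)\ge F(b)$.

**The algorithm.** Let $K_2$ be a sufficiently large constant. A frame $Q$ is processed as follows.

1. Form one block for each distinct point of $X$, and coarsen this partition for the 1-box $Q$. Retain $Q$.

2. For $\delta=\frac12,\frac14,\dots,\delta_0$, divide each retained $2\delta$-box into $2^{kd}$ $\delta$-boxes. For each new box, coarsen a copy of its parent's partition and compute its value. Retain the $K_2\delta^{-(k-1)d}$ new boxes of smallest value, or all of them if there are fewer.

3. Return the midpoint of a retained $\delta_0$-box of smallest value.

Fix a nested sequence of $\delta$-boxes $B_\delta^*$ containing $c^*$ in a good frame. Merging may inflate the values of other boxes, which does no harm. We need to control it only for these.

**Lemma 5.1** *If the algorithm visits $B_\delta^*$, then $\mathrm{val}(B_\delta^*)\le\mathrm{OPT}+K_1\delta^2U$, where $K_1$ depends only on $k$ and $d$.*

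**Proof.** Let $\psi_{ij}(x)$ be the number in $[-\delta_0,\delta_0]$ closest to $\mu_{ij}(x,c^*)$. Suppose that points $x,y$ of type $(J,\rho)$ have the same signature for some box $B_\sigma^*$, $\sigma\ge\delta_0$, with midpoint $b$. We claim that for all distinct $i,j\in J$,
$$|\psi_{ij}(x)-\psi_{ij}(y)|\le3d\eta. \tag{5}$$

If $\mu_{ij}(x,b)$ and $\mu_{ij}(y,b)$ are both at least $7\sigma$, then (3) shows that $\psi_{ij}(x)=\psi_{ij}(y)=\delta_0$. The case where both are below $-7\sigma$ is symmetric. In the remaining case they differ by at most $\eta$. For every $c$ we have
$$\mu_{ij}(x,c)-\mu_{ij}(y,c)=\frac{2\langle x-y,\,c_i-c_j\rangle}{r_{ij}\rho}.$$
Here $\|x-y\|\le\sqrt d\,\eta\rho/\sigma$. When $c$ passes from $b$ to $c^*$, the vector $c_i-c_j$ changes by at most $\sigma r_{ij}$, and so the right-hand side changes by at most $2\sqrt d\,\eta$. This proves (5).

Now let $b$ be the midpoint of $B_\delta^*$, and let $x$ lie in a block of $B_\delta^*$ with representative $y$. The representative of the block containing $x$ has been replaced at most $L$ times. So whenever $i,j\in J(x)$ are distinct, (5) gives
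$$|\psi_{ij}(x)-\psi_{ij}(y)|\le3dL\eta<\delta_0.$$

Assign the whole block to the center $b_j$ for which $y\in S_j$. Suppose that $x\in S_i$ with $i\ne j$. Then $i,j\in J(x)=J(y)$ and $\psi_{ij}(y)\le0$. It follows that $\psi_{ij}(x)<\delta_0$, and so $x\in Z_{ij}(\delta_0)$. By (3),
$$\|x-b_j\|^2-\|x-b_i\|^2\le7\delta\,r_{ij}\rho(x).$$
Using the equality in (1) and Lemma 4.3, we conclude that
$$\mathrm{val}(B_\delta^*)\le\mathrm{OPT}+\sum_in_i\delta^2r_i^2+7\delta\sum_{i\ne j}\ \sum_{x\in Z_{ij}(\delta_0)}r_{ij}\rho(x)\le\mathrm{OPT}+(k+224k^2d^2)\,\delta^2U.$$
□

**Correctness.** Suppose that $B_\delta^*$ is visited. Every $\delta$-box whose value is at most $\mathrm{val}(B_\delta^*)$ has a midpoint $b$ with $F(b)\le\mathrm{OPT}+K_1\delta^2U$. By Corollary 4.5 there are at most $K_2\delta^{-(k-1)d}$ such boxes, provided that $K_2$ is large enough. Hence $B_\delta^*$ is retained. By induction $B_{\delta_0}^*$ is retained, and the returned midpoint $b$ satisfies
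$$F(b)\le\mathrm{OPT}+K_1\delta_0^2U=(1+O(\varepsilon))\mathrm{OPT}.$$

**Running time.** Coarsening is done by sorting the signatures. Step 1 takes $\tilde O(\min\{n,\varepsilon^{-d}\})$ time, and so does the evaluation of $F$ at the returned tuple. At level $\delta$ we handle $O(\delta^{-(k-1)d})$ boxes, each of which inherits $\tilde O((\delta/\eta)^d)$ blocks. Since $\delta\ge\eta$, the level costs
$$\tilde O\big(\delta^{-(k-2)d}\eta^{-d}\big)=\tilde O\big(\eta^{-(k-1)d}\big)=\tilde O\big(\varepsilon^{-(k-1)d/2}\big).$$
We add up over all levels and frames, and include the preprocessing and the final Voronoi partition of the input. The total is
$$O(n)+\tilde O\big(\min\{n,\varepsilon^{-d}\}+\varepsilon^{-(k-1)d/2}\big).$$
If $n\ge\varepsilon^{-2kd}$, the second term is $O(n)$. Otherwise $\log(n/\varepsilon)=O(\log\frac1\varepsilon)$. For $k=2$ this gives Theorem 1.1. For $k\ge3$ we have $d\le(k-1)d/2$, and we obtain Theorem 1.2(i). □

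## 6 Approximate clustering with many clusters

It remains to prove Theorem 1.2(ii). Fix a frame. Let $C_i$ be the set of midpoints of the $m=\delta_0^{-d}=\Theta(\varepsilon^{-d/2})$ congruent subcubes of $Q_i$, and put $C=C_1\times\dots\times C_k$. If the frame is good, then (1) gives
$$\min_{c\in C}F(c)\le\mathrm{OPT}+k\delta_0^2U=(1+O(\varepsilon))\mathrm{OPT}. \tag{6}$$
We will nearly minimize $F$ over $C$ in time polynomially smaller than $|C|$.

**From distances to balls.** Put $R(x)=\min_i(\|x-o_i\|+r_i)^2$ and $W=\sum_{x\in X}R(x)$. Every $c\in C$ satisfies $\min_i\|x-c_i\|^2\le R(x)$. In a good frame we have $R(x)\le2\|x-c_i^*\|^2+8r_i^2$ for $x\in S_i$, and hence
$$W\le2\,\mathrm{OPT}+8kU=O(\mathrm{OPT}). \tag{7}$$

For each distinct point $x$ and each $s=1,\dots,1/\varepsilon$, take the open ball with center $x$ and squared radius $s\varepsilon R(x)$. Its weight is $\varepsilon R(x)$ times the multiplicity of $x$. The resulting family $\Omega$ has $\tilde O(\varepsilon^{-d-1})$ balls and total weight $W$.

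A tuple *misses* a ball if none of its centers lies in it. Let $G(c)$ be the total weight of the balls missed by $c$. The tuple $c$ misses exactly $\lfloor\min_i\|x-c_i\|^2/(\varepsilon R(x))\rfloor$ of the balls around $x$. Therefore
$$0\le F(c)-G(c)\le\varepsilon W\qquad\text{for all } c\in C. \tag{8}$$
By (6), (7) and (8), it suffices to minimize $G$ over $C$ with additive error $O(\varepsilon W)$.

**Cutting the search space.** Put
$$q=\lfloor k/3\rfloor,\qquad\lambda=\varepsilon^{-1/3},\qquad N=\lceil m/\lambda^d\rceil^q=\Theta(\varepsilon^{-qd/6}).$$
Choose three disjoint sets $I_1,I_2,I_3$ of $q$ indices each. We try all $m^{k-3q}$ choices of the remaining centers. For one such choice, let $\Omega_0\subseteq\Omega$ be the family of balls that they miss.

We now branch in three stages, $g=1,2,3$. At stage $g$ we are given a family $\Omega_{g-1}$. We partition each $C_i$, $i\in I_g$, by Corollary 2.2, applied with the family $\Omega_{g-1}$ and the parameter $\lambda$. Then we branch over all ways of selecting one part for each $i\in I_g$. In a given branch, $D_g$ denotes the product of the $q$ selected parts, and $\Omega_g\subseteq\Omega_{g-1}$ denotes the union of their lists. Thus
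$$|D_g|\le N\qquad\text{and}\qquad w(\Omega_g)\le\frac q\lambda\,w(\Omega_{g-1}).$$
It is essential that the partitions of each stage are computed anew for the balls left over from the preceding stage.

At the end of a branch we have a *cell* $D_1\times D_2\times D_3$, together with the fixed remaining centers. The cells form a partition of $C$, and their number is
$$O\big(m^{k-3q}\lambda^{3q(d+\gamma)}\big)=O\big(\varepsilon^{-kd/2+qd/2-q\gamma}\big). \tag{9}$$

**Lemma 6.1** *For every cell there are functions $G_1,G_2,G_3$ with values in $[0,W]$ such that every tuple $c$ of the cell, with components $t_g\in D_g$, satisfies*
$$0\le G(c)-G_1(t_2,t_3)-G_2(t_1,t_3)-G_3(t_1,t_2)\le q^3\varepsilon W.$$
*If $k\ge18$, the tables of these functions can be computed in time $\tilde O(N^{\omega+\gamma}/\varepsilon)$.*

**Proof.** Let $G_g$ be the weight of those balls of $\Omega_{g-1}\setminus\Omega_g$ that $c$ misses. A ball of $\Omega_{g-1}\setminus\Omega_g$ crosses none of the parts that make up $D_g$. It is therefore missed either by all members of $D_g$ or by none of them, and so $G_g$ does not depend on $t_g$. The difference in the lemma is the weight of the missed balls of $\Omega_3$, and
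$$w(\Omega_3)\le(q/\lambda)^3W=q^3\varepsilon W.$$

To compute $G_3$, say, let $\Omega'$ consist of the balls of $\Omega_2\setminus\Omega_3$ missed by the members of $D_3$. Then
$$G_3(t_1,t_2)=\sum_{B\in\Omega'}[t_1\text{ misses }B]\cdot w(B)\cdot[t_2\text{ misses }B].$$
So the table is the product of two matrices of sizes at most $N\times|\Omega|$ and $|\Omega|\times N$. Since $q\ge6$, we have $\varepsilon^{-d}=O(N)$, and hence $|\Omega|=\tilde O(N/\varepsilon)$. The product thus reduces to $\tilde O(1/\varepsilon)$ products of $N\times N$ matrices. □

**The algorithm and its running time.** For each cell we compute the three tables and replace $G_g$ by $\lfloor G_g/(\varepsilon W)\rfloor\in\{0,\dots,1/\varepsilon\}$. We then find a triple $(t_1,t_2,t_3)$ minimizing the sum of the rounded tables, as described in Section 2. By Lemma 6.1, the corresponding tuple minimizes $G$ over the cell up to an error of $(q^3+3)\varepsilon W$. We evaluate $F$ at this tuple directly, and we return the best tuple over all cells and frames. By (6), (7) and (8), its cost is $(1+O(\varepsilon))\mathrm{OPT}$.

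The work for one cell is $\tilde O(N^{\omega+\gamma}/\varepsilon)$. For small $\gamma$, one application of Corollary 2.2 takes time $O((|\Omega|+m)\lambda^{d+\gamma})=\tilde O(N^2/\varepsilon)$, and there are $O(1)$ applications per cell. Multiplying by (9), we find that the exponent of $1/\varepsilon$ is
$$\frac{kd}2-\frac{qd}2+\frac{\omega qd}6+1+O(\gamma)=\beta+O(\gamma).$$
The total time is therefore $O(n)+\tilde O(\varepsilon^{-\beta-O(\gamma)})$. The factors $\log n$ are removed as at the end of Section 5, and the factors $\log\frac1\varepsilon$ are absorbed into $\varepsilon^{-\gamma}$. Since $\gamma>0$ was arbitrary, Theorem 1.2(ii) follows. □

## References

[1] P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete Comput. Geom.*, 11:393–418, 1994.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2025.

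[3] N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *J. Comput. System Sci.*, 54:255–262, 1997.

[4] B. Aronov, M. Pellegrini, and M. Sharir. On the zone of a surface in a hyperplane arrangement. *Discrete Comput. Geom.*, 9:177–186, 1993.

[5] T. Bai, F. Fomin, and X. Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[6] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM J. Comput.*, 27:107–119, 1998.

[7] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 68, 2021.

[8] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

[9] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2018.

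[10] M. Effros and L. J. Schulman. Deterministic clustering with data nets. *Electronic Colloquium on Computational Complexity*, 2004.

[11] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. In *Proc. 23rd Annu. Sympos. Comput. Geom.*, 2007.

[12] S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. *Discrete Comput. Geom.*, 37:3–19, 2007.

[13] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *Proc. 36th Annu. ACM Sympos. Theory Comput.*, 2004. Full version: arXiv:1810.12826.

[14] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *Proc. 10th Annu. ACM Sympos. Comput. Geom.*, pages 332–339, 1994.

[15] A. V. Kel'manov and V. I. Khandeev. Fully polynomial-time approximation scheme for a special case of a quadratic Euclidean 2-clustering problem. *Zh. Vychisl. Mat. Mat. Fiz.*, 56(2):332–340, 2016.

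[16] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.*, 50:203–208, 1995.

[17] J. Matoušek. On approximate geometric $k$-clustering. *Discrete Comput. Geom.*, 24:61–84, 2000.

[18] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 26:415–419, 1985.

[19] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[20] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348:357–365, 2005.
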